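\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{fact}{Fact}
\newtheorem{result}{Result}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed}

\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ketbra}[1]{| #1 \rangle \langle #1 |}
\newcommand{\braket}[2]{\langle #1 | #2 \rangle}
\newcommand{\hs}[1]{\left\| #1 \right\|_2}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\Tr}{\mathop{\mathsf{Tr}}}
\newcommand{\supp}{\mathop{\mathsf{supp}}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\sQ}{{\mathsf{Q}}}
\newcommand{\sR}{{\mathsf{R}}}
\newcommand{\smp}{{\mathsf{SMP}}}
\newcommand{\pub}{{\mathsf{pub}}}
\newcommand{\alice}{{\mathsf{Alice}}}
\newcommand{\bob}{{\mathsf{Bob}}}
\newcommand{\referee}{{\mathsf{Referee}}}

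\title{Direct Sum for One-Way and Simultaneous Communication by Repeated Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the {\em Direct Sum} theorem of Jain, Radhakrishnan
and Sen. For every relation $f$ on finite sets and all $\epsilon \geq 0$,
$\delta > 0$, the one-way entanglement-assisted quantum communication
complexity satisfies
$$\sQ^{1,\pub}_\epsilon(f^{\oplus m}) \;\geq\;
  \tfrac14\, \delta^2 m \cdot \sQ^{1,\pub}_{\epsilon+\delta}(f).$$
The same bound holds for one-way public-coin classical protocols. With $1/16$
in place of $1/4$, it holds for classical and quantum {\em Simultaneous Message
Passing} ($\smp$) protocols in which all three parties see the public coins and
entanglement is shared only between each sender and the referee. The original
bounds have $\Omega(\delta^3)$ in place of $\delta^2$.

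\vspace{0.2cm}
The proof uses neither the Substate Theorem nor any other form of smoothing.
We shuffle the message with a decoy and repeat. A shuffle costs one bit to undo,
and it lowers the relative entropy of the message unless the message is already
close to the decoy. A telescoping sum then gives message compression.

\vspace{0.2cm}
Separately, we show that the $\smp$ statements become false if the senders'
common coins are hidden from the referee.
\end{abstract}

\section{Introduction}
In a communication problem given by a relation
$f \subseteq \cX \times \cY \times \cZ$, $\alice$ holds $x \in \cX$, $\bob$
holds $y \in \cY$, and some $z$ with $(x,y,z) \in f$ must be produced. In a
one-way protocol $\alice$ sends a single message and $\bob$ answers. In an
$\smp$ protocol each of them sends a single message to a $\referee$, who
answers. Sec.~\ref{sec:prelimcomm} describes the models precisely.

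\subsection{Direct Sum}
Let $f^{\oplus m}$ be the problem of answering $m$ instances of $f$, all of
them correctly. The Direct Sum question is whether this takes about $m$ times
the communication of one instance.

\subsubsection{Previous works:}
Chakrabarti, Shi, Wirth and Yao~\cite{CSWY01} attacked the question in two
steps. The chain rule shows that a protocol for $f^{\oplus m}$ reveals little
about a typical instance, and a protocol that reveals little is then compressed.
The classical compression step was developed further in~\cite{JRS03,HJMR10}.
Jain, Radhakrishnan and Sen~\cite[Thm.~1]{JRS08} obtained the bound
$\Omega(\delta^3 m)$ for all relations, in the classical and quantum one-way and
$\smp$ models. Jain and Kundu~\cite{JK21} later proved a Direct Product theorem
for one-way quantum protocols.

The difficult step is quantum compression. In~\cite{JRS08} it rests on the
Substate Theorem~\cite{JRS09}: if $S(\rho\|\sigma)$ is small, then some state
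$\rho'$ near $\rho$ satisfies $\rho' \leq \lambda\sigma$ for a moderate
$\lambda$. Rejection sampling is then applied to $\rho'$. Jain and
Nayak~\cite{JN12} gave much shorter proofs of the Substate Theorem, by minimax
and by semidefinite duality, and a suitable $\rho'$ can also be built with a
lemma of Datta and Renner~\cite{DR09}. The alternative proof of one-way Direct
Sum by Anshu et al.~\cite{AJMSY} again calls on the Substate Theorem. So does,
through the compression result of~\cite{JRS08}, the theorem of Jain and
Klauck~\cite{JK09} for $\smp$ protocols whose senders share nothing with each
other.

Another compression protocol comes from the convex-split lemma of Anshu,
Devabathini and Jain~\cite{ADJ}, which hides $\rho$ among many copies of
$\sigma$. Its error has been bounded in terms of max-relative
entropy~\cite{ADJ}, R\'enyi and $\chi^2$ divergences~\cite{Gour25,SGG26}, and
hypothesis testing~\cite{Wilde26}. The chain rule supplies ordinary relative
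entropy, so these bounds need a further conversion before they give Direct Sum.

\subsubsection{Our results:}
We prove the following, which contains all four parts
of~\cite[Thm.~1]{JRS08}.

\begin{theorem}[Direct Sum]
\label{thm:main}
Let $f \subseteq \cX \times \cY \times \cZ$ be a relation on finite sets, and
let $m \geq 1$, $\epsilon \geq 0$ and $\delta > 0$. For one-way protocols,
$$\sR^{1,\pub}_\epsilon(f^{\oplus m}) \geq
  \frac{\delta^2 m}{4}\, \sR^{1,\pub}_{\epsilon+\delta}(f), \qquad
  \sQ^{1,\pub}_\epsilon(f^{\oplus m}) \geq
  \frac{\delta^2 m}{4}\, \sQ^{1,\pub}_{\epsilon+\delta}(f).$$
For $\smp$ protocols, with public coins seen by all three parties and, in the
quantum case, entanglement between each sender and the $\referee$,
$$\sR^{\|,\pub}_\epsilon(f^{\oplus m}) \geq
  \frac{\delta^2 m}{16}\, \sR^{\|,\pub}_{\epsilon+\delta}(f), \qquad
  \sQ^{\|,\pub}_\epsilon(f^{\oplus m}) \geq
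  \frac{\delta^2 m}{16}\, \sQ^{\|,\pub}_{\epsilon+\delta}(f).$$
\end{theorem}

We keep the usual two steps. The simplification is in the second.

\begin{result}[Message compression, informal statement]
Suppose that both players know $\sigma$, that $\alice$ knows $\rho$, and that
they share entanglement. Then $K-1$ classical bits suffice to give $\bob$ a state
within trace distance $\sqrt{2S(\rho\|\sigma)/K}$ of $\rho$. For probability
distributions, public coins can replace the entanglement.
\end{result}

Here is the idea. If the message $\rho$ is close to $\sigma$, it need not be
sent, since $\sigma$ can be shared in advance. Otherwise, put $\rho$ and a decoy
$\sigma$ side by side in random order. One bit tells $\bob$ which is which. Since
the two states are distinguishable, forgetting their order lowers the relative
entropy by a definite amount. Now regard the pair as the message, regard
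$\sigma \otimes \sigma$ as the decoy, and repeat. Relative entropy is
nonnegative, so before long the message is close to the decoy. At that point only
the bits that undo the shuffles have to be sent.

The resulting protocol is the convex-split protocol of~\cite{ADJ}, with a random
number of copies. The contribution here is its analysis by doubling, which we
have not found in the literature. This analysis replaces the Substate Theorem and
rejection sampling by one short inequality (Lem.~\ref{lem:shuffle}) and a
telescoping sum. It needs no approximating state $\rho'$, no Uhlmann theorem and
no monotonicity of relative entropy. The classical case is the diagonal special
case. There is also no additive term in the message length, so small relative
entropies need no separate treatment.

\paragraph{Remarks:}
\begin{enumerate}
\item The exponent $2$ is a by-product. It appears in~\cite{JK09} for a classical
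$\smp$ model, and up to an additive term it can also be derived from~\cite{JN12}.
\item The $\smp$ coins are described in~\cite{JRS08} as common to $\alice$ and
$\bob$, without mention of the $\referee$. The use of Yao's principle there
requires that the $\referee$ see them too, and we adopt this convention. It is
the only one possible: Sec.~\ref{sec:hidden} shows that both $\smp$ statements
are false otherwise, even with an unspecified constant.
\end{enumerate}

\subsection{Organization of the paper}
Sec.~\ref{sec:prelim} fixes notation and recalls standard facts.
Sec.~\ref{sec:main} proves message compression and Thm.~\ref{thm:main}.
Sec.~\ref{sec:hidden}, which is independent of that proof, treats hidden coins.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Information Theory}
Hilbert spaces are finite-dimensional and $\log$ has base $2$. Logarithms and
inverses of positive semidefinite operators are taken on their supports. We write
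$S(\rho) \defeq -\Tr \rho\log\rho$ and, when $\supp\rho \subseteq \supp\sigma$,
$S(\rho\|\sigma) \defeq \Tr \rho(\log\rho - \log\sigma)$. The Hilbert--Schmidt
norm is $\hs{\cdot}$, and the trace distance is
$d(\rho,\sigma) \defeq \frac12 \Tr|\rho-\sigma|$. Probability distributions are
identified with diagonal states.

We use the following textbook facts~\cite{NC00}. Trace distance does not increase
under channels, and it bounds the difference in the probability of any
measurement event. For unit vectors it equals
$\sqrt{1-|\braket{\phi}{\psi}|^2}$. Subadditivity and the Araki--Lieb
inequality~\cite{AL70} together say that
\begin{equation}
\label{eq:AL}
|S(EM) - S(E)| \;\leq\; S(M) \;\leq\; c
\qquad \mbox{if $M$ consists of $c$ qubits.}
\end{equation}

The canonical purification of $\rho$ is
$\ket{\rho} \defeq (I \otimes \sqrt{\rho}) \sum_a \ket{a}\ket{a}$, where the sum
is over the computational basis. Since
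$\braket{\rho}{\sigma} = \Tr\sqrt{\rho}\sqrt{\sigma}$, the trace distance between
$\ket{\rho}$ and $\ket{\sigma}$ is
$$\Delta(\rho,\sigma) \;\defeq\;
  \sqrt{1 - \left(\Tr\sqrt{\rho}\sqrt{\sigma}\right)^2}.$$

The next fact is well known. We include the usual proof through pairs of
eigenvectors (cf.~\cite{NS09}).

\begin{fact}
\label{fact:hellinger}
If $\supp\rho \subseteq \supp\sigma$, then
$S(\rho\|\sigma) \geq \hs{\sqrt{\rho}-\sqrt{\sigma}}^2$.
\end{fact}
\begin{proof}
Take spectral decompositions $\rho = \sum_a p_a \ketbra{u_a}$ and
$\sigma = \sum_b q_b \ketbra{v_b}$, and let $w_{ab} = |\braket{u_a}{v_b}|^2$. We
sum over the pairs with $w_{ab}p_a > 0$, all of which have $q_b > 0$. Since
$\ln t \geq 2(1-t^{-1/2})$,
$$(\ln 2)\, S(\rho\|\sigma) = \sum w_{ab}\, p_a \ln\frac{p_a}{q_b}
  \;\geq\; 2\sum w_{ab}\left(p_a - \sqrt{p_a q_b}\right)
  = 2 - 2\Tr\sqrt{\rho}\sqrt{\sigma} = \hs{\sqrt{\rho}-\sqrt{\sigma}}^2.$$
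Finally, $\ln 2 < 1$.
\qed
\end{proof}

\subsection{Communication complexity}
\label{sec:prelimcomm}
Relations are total: every input has a correct answer. Messages have fixed
lengths, and the cost of a protocol is the sum of these lengths. All parties may
use private randomness, and all see a public coin with finitely many values. In
the quantum models each sender also shares an input-independent entangled state
with the receiver, who is $\bob$ or the $\referee$. In the $\smp$ case the two
shared states are in tensor product. (In the one-way quantum model the coin adds
nothing, as it can be drawn from the entanglement.) The shared states may depend
on the coin, because the parties can share one for each of its values.

The least cost of a protocol that errs with probability at most $\epsilon$ on
every input is denoted $\sR_\epsilon(f)$ in the classical case and
$\sQ_\epsilon(f)$ in the quantum case. The superscripts $1,\pub$ and $\|,\pub$
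indicate the one-way and $\smp$ models.

Fix the value of the coin. What the receiver gets from a sender with input $x$ is
a state $\rho_x$ on $EM$, where $M$ is the message and $E$ is the receiver's half
of their entanglement. The marginal on $E$ does not depend on $x$. In the
classical models $E$ is absent and $\rho_x$ is diagonal.

\begin{fact}[Yao's principle~\cite{Yao77}]
\label{fact:yao}
Fix one of the four models and the lengths of the messages. Suppose that no such
protocol for $f$ has error at most $\eta$ on every input. Then there is a
distribution $\mu$ on $\cX \times \cY$ under which every such protocol has
average error at least $\eta$.
\end{fact}
\begin{proof}
The vectors of error probabilities of these protocols form a convex subset of
$\mathbb{R}^{\cX \times \cY}$, since the public coin can choose between
protocols. This set is disjoint from $(-\infty,\eta]^{\cX \times \cY}$. A
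hyperplane separating the two has a nonnegative normal vector, which we scale to
obtain $\mu$.
\qed
\end{proof}

\section{Message Compression and Direct Sum}
\label{sec:main}

\subsection{Message Compression}
We first measure the effect of one shuffle.

\begin{lemma}[Shuffling]
\label{lem:shuffle}
Let $\tau,\sigma$ be states with $\supp\tau \subseteq \supp\sigma$, and let
$\tau' \defeq \frac12(\tau\otimes\sigma + \sigma\otimes\tau)$. Then
$$S(\tau\|\sigma) - S(\tau'\|\sigma\otimes\sigma)
  \;\geq\; \tfrac12\, \Delta(\tau,\sigma)^2.$$
\end{lemma}
\begin{proof}
Let $\alpha = \tau\otimes\sigma$ and $\beta = \sigma\otimes\tau$. Swapping the
two registers exchanges $\alpha$ with $\beta$, and it fixes both $\tau'$ and
$L \defeq \log\tau' - \log(\sigma\otimes\sigma)$. Hence
$\Tr\alpha L = \Tr\beta L = \Tr\tau' L$, and
\begin{equation}
\label{eq:pyth}
S(\tau\|\sigma) = S(\alpha\|\sigma\otimes\sigma) = S(\alpha\|\tau') + \Tr\alpha L
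 = S(\alpha\|\tau') + S(\tau'\|\sigma\otimes\sigma).
\end{equation}
By the same symmetry, $\sqrt{\tau'}$ is equally far from $\sqrt{\alpha}$ and
$\sqrt{\beta}$. Fact~\ref{fact:hellinger} and the triangle inequality therefore
give
$$S(\alpha\|\tau') \;\geq\; \hs{\sqrt{\alpha}-\sqrt{\tau'}}^2
  \;\geq\; \tfrac14 \hs{\sqrt{\alpha}-\sqrt{\beta}}^2
  \;=\; \tfrac12\left(1 - \left(\Tr\sqrt{\tau}\sqrt{\sigma}\right)^2\right),$$
as required.
\qed
\end{proof}

\begin{theorem}[Compression]
\label{thm:compress}
For every state $\sigma$ and integer $K \geq 1$ there is a one-way protocol with
public coins and prior entanglement that does the following. $\alice$ is given
the description of a state $\rho$ with $\supp\rho \subseteq \supp\sigma$. She
sends $K-1$ classical bits, and $\bob$ outputs a register whose state
$\tilde{\rho}$, averaged over the coins and the message, satisfies
$$d(\rho,\tilde{\rho}) \;\leq\; \sqrt{2S(\rho\|\sigma)/K}.$$
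If $\sigma$ and $\rho$ are restricted to be diagonal, the protocol can be taken
to be classical with public coins.
\end{theorem}
\begin{proof}
For $l \geq 0$ let $\sigma_l \defeq \sigma^{\otimes 2^l}$. For $j \in [2^l]$ let
$\rho_{l,j}$ be $\sigma_l$ with its $j$th factor replaced by $\rho$, and let
$\tau_l \defeq 2^{-l}\sum_j \rho_{l,j}$. Then $\tau_0 = \rho$ and
$\tau_{l+1} = \frac12(\tau_l\otimes\sigma_l + \sigma_l\otimes\tau_l)$. Summing
Lem.~\ref{lem:shuffle} over $l$ gives
\begin{equation}
\label{eq:telescope}
\sum_{l=0}^{K-1} \Delta(\tau_l,\sigma_l)^2
\;\leq\; 2S(\rho\|\sigma) - 2S(\tau_K\|\sigma_K) \;\leq\; 2S(\rho\|\sigma).
\end{equation}

The players use the public coin to pick $l$ uniformly from $\{0,\ldots,K-1\}$.
They share $\ket{\sigma_l}$, with $\bob$ holding the second half. Put
$$F_j \;\defeq\; 2^{-l}\, \tau_l^{-1/2} \rho_{l,j}\, \tau_l^{-1/2},
  \qquad j \in [2^l].$$
These operators sum to the projector onto $\supp\tau_l$. Add the complementary
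projector to $F_1$, so that they form a measurement. $\alice$ measures her half
with the transposes $\{F_j^{\mathsf T}\}$ and sends the outcome $j$, which fits
in $K-1$ bits. $\bob$ outputs the $j$th of his $2^l$ registers.

Suppose the same operations were applied to $\ket{\tau_l}$. Then outcome $j$
would leave $\bob$ with the unnormalized state
$\sqrt{\tau_l}\, F_j \sqrt{\tau_l} = 2^{-l}\rho_{l,j}$, so his output would be
exactly $\rho$. They are in fact applied to $\ket{\sigma_l}$, so for this $l$ his
output is within trace distance $\Delta(\tau_l,\sigma_l)$ of $\rho$. By
Cauchy--Schwarz and Eq.~(\ref{eq:telescope}), the average of this quantity over
$l$ is at most $\sqrt{2S(\rho\|\sigma)/K}$.

If $\rho$ and $\sigma$ are diagonal, so is every $F_j$. Nothing changes if
$\alice$ first measures her half in the computational basis. This turns
$\ket{\sigma_l}$ into a public sample $w$ from the distribution $\sigma_l$, after
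which she picks $j$ with probability $\langle w|F_j|w\rangle$.
\qed
\end{proof}

\paragraph{Remark:}
The measurement $\{F_j\}$ is the ``pretty good'' measurement, used here to steer
$\bob$'s state as in Hughston, Jozsa and Wootters~\cite{HJW93}.
Eq.~(\ref{eq:pyth}) is a case of Donald's identity for mixtures, which is also
used in~\cite{ADJ}. The total drop in relative entropy is the information that
the shuffled registers carry about the position of $\rho$. Su, Cheng and
Wang~\cite{SCW25} study this quantity for classical shuffles. Finding a good
scale through a telescoping entropy is a familiar device, for instance from Tao's
entropy decrement argument~\cite{Tao16}.

\subsection{Direct Sum}
What remains is the standard reduction to one
coordinate~\cite{CSWY01,JRS08}, which we give in full.

\begin{lemma}[Chain rule]
\label{lem:chain}
Let $\{\rho_x\}_{x \in \cX^m}$ be states on $EM$ with a common marginal on $E$,
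where $M$ consists of $c$ qubits. Let $X = X_1 \cdots X_m$ have independent
coordinates. For a prefix $u \in \cX^i$ let
$\rho_u \defeq \E\, \rho_{u X_{i+1} \cdots X_m}$. Then
$$\sum_{i=1}^m \E\, S(\rho_{X_{\leq i}} \| \rho_{X_{<i}}) \;\leq\; 2c.$$
\end{lemma}
\begin{proof}
The average of $\rho_{X_{\leq i}}$ over $X_i$ is $\rho_{X_{<i}}$. So the support
condition holds with probability one, and the $i$th term equals
$\E\, S(\rho_{X_{<i}}) - \E\, S(\rho_{X_{\leq i}})$. The sum telescopes to
$S(\E\,\rho_X) - \E\, S(\rho_X)$. By Eq.~(\ref{eq:AL}), each of these two terms
is within $c$ of $S(E)$.
\qed
\end{proof}

\begin{proofof}{Thm.~\ref{thm:main}}
Fix one of the four models. Let $\cP$ be a protocol for $f^{\oplus m}$ with error
at most $\epsilon$ and cost $c$. Let $C$ be the complexity of $f$ with error
$\epsilon+\delta$. We may assume $C \geq 1$. Set $K = C$ in the one-way models
and $K = \lceil C/2 \rceil$ in the $\smp$ models. A protocol in which each
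message has length $K-1$ costs less than $C$. By Fact~\ref{fact:yao}, there is a
distribution $\mu$ under which every such protocol for $f$ has average error at
least $\epsilon+\delta$. Let $\mu_\cX$ and $\mu_\cY$ be its marginals.

\smallskip
\noindent{\bf One-way protocols:}
Let $\rho^r_{x_1 \cdots x_m}$ be the state of $\bob$'s registers $EM$ in $\cP$
when the coin is $r$. Extend this notation to prefixes as in
Lem.~\ref{lem:chain}, with coordinates distributed as $\mu_\cX$. Consider the
following protocol for $f$ on input $(x,y)$ drawn from $\mu$.
\begin{enumerate}
\item The players publicly and independently sample the coin $r$ of $\cP$ and a
uniform $i \in [m]$. They then publicly sample $u$ from $\mu_\cX^{i-1}$.
\item They run the protocol of Thm.~\ref{thm:compress} with
$\sigma = \rho^r_u$ and $\rho = \rho^r_{ux}$. Let $\tilde{\rho}^{\,r}_{ux}$ be
the state that $\bob$ obtains.
\item $\bob$ decodes this state as in $\cP$ with coin $r$, using $y$ as his $i$th
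input and a fixed value for the others. He outputs the $i$th answer.
\end{enumerate}
The message has $K-1$ bits, and the protocol is classical if $\cP$ is.

If step~2 delivered $\rho^r_{ux}$ exactly, this would be a run of $\cP$ on an
input that is independent of $r$ and has $i$th coordinate $(x,y)$. The error
would then be at most $\epsilon$. By Thm.~\ref{thm:compress}, concavity of the
square root, and Lem.~\ref{lem:chain} applied for each $r$, the additional error
is at most
\begin{equation}
\label{eq:loss}
\E_{r,i,u,x}\; d(\rho^r_{ux}, \tilde{\rho}^{\,r}_{ux})
\;\leq\; \sqrt{\frac{2}{K}\; \E_{r,i,u,x}\, S(\rho^r_{ux} \| \rho^r_u)}
\;\leq\; \sqrt{\frac{4c}{mK}}.
\end{equation}
By the choice of $\mu$ this is at least $\delta$. Hence
$c \geq \delta^2 mC/4$.

\smallskip
\noindent{\bf $\smp$ protocols:}
Let the two messages of $\cP$ have lengths $a$ and $b$, so that $a+b = c$. Define
$\rho^r$ as above for what the $\referee$ gets from $\alice$. Define $\theta^r$
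likewise for what he gets from $\bob$, with coordinates distributed as $\mu_\cY$.
The parties publicly sample $r,i,u$ as before, and also $v$ from
$\mu_\cY^{i-1}$. In two independent runs of Thm.~\ref{thm:compress}, $\alice$
sends $\rho^r_{ux}$ with $\sigma = \rho^r_u$, and $\bob$ sends $\theta^r_{vy}$
with $\sigma = \theta^r_v$. The $\referee$ decodes as in $\cP$ and outputs the
$i$th answer.

The ideal state $\rho^r_{ux} \otimes \theta^r_{vy}$ is exactly what the
$\referee$ holds in $\cP$ when the senders fill their last $m-i$ coordinates
independently. With it the error would be at most $\epsilon$. Trace distance is
subadditive over tensor products, so Eq.~(\ref{eq:loss}) for the two senders
gives
$$\delta \;\leq\; \sqrt{\frac{4a}{mK}} + \sqrt{\frac{4b}{mK}}
  \;\leq\; \sqrt{\frac{8c}{mK}} \;\leq\; \sqrt{\frac{16c}{mC}}.$$
Hence $c \geq \delta^2 mC/16$.
\end{proofof}

\paragraph{Remarks:}
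\begin{enumerate}
\item The proof only needs each single answer of $\cP$ to be wrong with
probability at most $\epsilon$.
\item If $f$ is a function, a majority vote over a constant number of runs
reduces error $2/5$ to $1/3$. For functions, Thm.~\ref{thm:main} thus gives a
factor $\Omega(m)$ with error $1/3$ on both sides.
\end{enumerate}

\section{Coins Hidden from the Referee}
\label{sec:hidden}
This section only justifies our convention for $\smp$ protocols. Call an $\smp$
protocol {\em hidden-coin} if the coin common to $\alice$ and $\bob$ is not shown
to the $\referee$. Each sender may still share separate entanglement or
randomness with the $\referee$, independent of that coin. The relation below is a
variant of one due to Gavinsky, Kempe, Regev and de Wolf~\cite{GKRW06}.

For even $n$, define $g_n$ as follows. $\alice$ gets $x \in \{\pm1\}^n$ and a set
$T \subseteq [n]$ of size $n/2$. $\bob$ gets $y \in \{\pm1\}^n$. The correct
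answers are the pairs $(i, x_i y_i)$ with $i \in T$.

\begin{proposition}
Let $m = \lceil \log n \rceil$. There is a classical hidden-coin protocol for
$g_n^{\oplus m}$ with error $1/4$ and cost $O(\log n \log\log n)$. Every quantum
hidden-coin protocol for $g_n$ with error $1/3$ has cost at least
$\frac12\log n - O(1)$. So for $\epsilon = 1/4$ and $\delta = 1/12$, no
$\Omega(m)$ Direct Sum bound holds for classical or for quantum hidden-coin
protocols.
\end{proposition}
\begin{proof}
For the upper bound, the senders draw $\lceil \log 8m \rceil$ common random
indices for each instance. For each index $i$, $\alice$ sends $x_i$ and whether
$i \in T$, and $\bob$ sends $y_i$. A $\referee$ who knew the indices would fail
with probability at most $1/8$. There are at most $2^{3nm}$ inputs. As in
Newman's argument~\cite{New91}, Hoeffding's inequality gives a list of $O(nm)$
coin values such that a uniform choice from the list has error at most $1/4$ on
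every input. The senders use this list, and $\alice$ also names the chosen entry.
The cost is $O(m\log m + \log nm)$.

For the lower bound, let the messages have $a$ and $b$ qubits. Let $\rho$ be the
marginal of the $\referee$'s half of the state he shares with $\alice$, tensored
with $I/2^a$. Take any state that he gets from $\alice$. Averaging it over the
$4^a$ Pauli operators on the message gives $\rho$, so it is at most $4^a\rho$.
Define $\theta$ similarly for $\bob$, and let $\omega = \rho\otimes\theta$.
Neither $\omega$ nor the $\referee$'s measurement
$\{N_{i,s}\}_{i \in [n],\, s = \pm1}$ depends on the coin. Let $T$ consist of the
$n/2$ indices that are least likely when $\omega$ is measured. For $i \in T$,
since $N_{i,s} \leq I$,
\begin{equation}
\label{eq:light}
\hs{\omega^{1/4} N_{i,s}\, \omega^{1/4}}^2
= \Tr N_{i,s}\sqrt{\omega}\, N_{i,s}\sqrt{\omega}
\;\leq\; \Tr N_{i,s}\,\omega \;\leq\; 2/n.
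\end{equation}

Give $\alice$ this $T$, and let $x,y$ be uniform and independent. Score an answer
$(i,s)$ as $s x_i y_i$ if $i \in T$, and as $0$ otherwise. The expected score is
at least $1/3$. Fix a value of the coin for which this remains true, and let
$\rho_x$ and $\theta_y$ be the states that the $\referee$ gets. Put
$$A_i \defeq \E_x\, x_i\, \rho^{-1/4}\rho_x\, \rho^{-1/4}, \qquad
  B_i \defeq \E_y\, y_i\, \theta^{-1/4}\theta_y\, \theta^{-1/4}.$$
The functions $x \mapsto x_i$ are orthonormal, so Bessel's inequality gives
$\sum_i \hs{A_i}^2 \leq \E_x \Tr \rho_x\, \rho^{-1/2}\rho_x\, \rho^{-1/2}
\leq 4^a$. Likewise $\sum_i \hs{B_i}^2 \leq 4^b$. By Eq.~(\ref{eq:light}) and
Cauchy--Schwarz,
$$\frac13 \;\leq\; \sum_{i \in T}\sum_{s = \pm1} s\,
  \Tr\left[\omega^{1/4}N_{i,s}\,\omega^{1/4}(A_i \otimes B_i)\right]
  \;\leq\; 2\sqrt{\frac2n}\, \sum_i \hs{A_i}\hs{B_i}
  \;\leq\; 2\sqrt{\frac2n}\; 2^{a+b}.$$
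Thus $a+b \geq \frac12\log n - O(1)$. Classical protocols are special cases of
quantum ones, so both bounds hold in both models.
\qed
\end{proof}

\end{document}
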